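# Dynamic Factoring: A Dichotomy for Planning with Weakly Interacting Objects in Object-Oriented POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robots must reason about many objects at once, and real objects influence one another. Object-oriented planners obtain their scalability by ignoring this influence. In this paper, we determine which classes of objects remain tractable when weak interactions are restored. The answer depends on one property of an isolated object: whether its belief forgets the prior under every policy. We first prove that every forgetting class tolerates a fixed interaction strength on bounded-degree graphs, independent of the number $n$ of objects and of the elapsed time. Below that strength, the full joint belief can be sampled to expected total variation error $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. For a fixed discount and action set, near-optimal online planning is polynomial as well. No mixing is assumed, so objects may be static or deterministic and sensors may be degenerate. We then prove that, for every other class, arbitrarily weak interactions can create long-range correlations and, if one-way functions exist, make both tracking and planning intractable.

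## Introduction

Multi-object tasks are rarely made of independent parts. A pedestrian sometimes yields to a neighbor, and one object sometimes hides another. A planner that represents every such dependency needs a belief whose size is exponential in the number of objects. A planner that represents none solves a different problem from the one it faces.

Object-oriented POMDPs (OO-POMDPs) describe these tasks in terms of classes and objects [Wandzel *et al.*, 2019]. The planner OO-POMCP separates *tracking* the belief from *searching* for an action, and keeps one distribution per independent group of objects. [Wandzel *et al.*, n.d.] analyze its sample efficiency when the model factors exactly. They close by asking how to balance the number of objects against the dependencies between them, and they suggest choosing the factorization dynamically.

Weak interactions do not obviously help. If each of $n$ objects interacts with probability $\lambda$ per step, about $\lambda nt$ interactions occur in $t$ steps. The process is then far from the independent one, and no fixed partition into small groups is exact.

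In this paper, we give a necessary and sufficient condition for a class of objects to tolerate weak interactions. The class must *forget*: the belief about one isolated object must lose its dependence on the prior, whatever the agent does.

We first prove sufficiency (Theorem 1). Our tracker repeatedly picks a small random group of objects over a short interval, treats the group as one factor, and resamples it exactly. Its cost per planning cycle is polynomial in $n$ and does not grow with $t$.

We then prove necessity (Theorem 2). A class that does not forget can store a bit out of the agent's sight, and arbitrarily weak interactions can compute on such bits.

## Related Work

POMCP tracks a joint belief with particles [Silver and Veness, 2010]. Recent planners reduce the sampling burden by treating some components analytically [Lee *et al.*, 2026]. [Boyen and Koller, 1998] project the belief onto fixed factors, and [McAllester and Singh, 1999] plan with such projections. Their bounds depend on the projection error, which further computation does not reduce.

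The closest guarantees for interacting systems concern block particle filters [Rebeschini and van Handel, 2014; 2015]. Related local filters appear in [Rimella and Whiteley, 2022; Ning, 2026]. Rebeschini and van Handel obtain dimension-free bounds on general state spaces. They assume transition and observation densities bounded above and away from zero, they control local marginals, and they pay exponentially in the block size. For finite objects, we replace the density assumptions by a necessary and sufficient condition, allow feedback control, and sample the entire joint belief in polynomial time.

For one hidden process, forgetting is the classical subject of filter stability, where it is tied to detectability [van Handel, 2009]. [Golowich *et al.*, 2022] prove exponential forgetting for $\alpha$-observable POMDPs without mixing. Their bound deteriorates exponentially with the number of objects, because $n$ sensors with observability constant $\alpha$ have a joint constant of at most $\alpha^n$. We prove that a window of $O(\log n)$ steps suffices.

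Several of our tools come from elsewhere. Markov chain moves inside a filter appear in [Gilks and Berzuini, 2001; Marthi *et al.*, 2002]. Exchanging two samples on a disagreement cluster goes back to [van den Berg, 1993], and treating the truth as a posterior sample is the Nishimori identity [Nishimori, 2001]. [Galanis and Štefankovič, 2026], building on [Huang *et al.*, 2025], derive sampling guarantees from small disagreement clusters. Lemma 5 follows the same principle, in the variational form of [Kipnis and Varadhan, 1986]. Our search routine is that of [Beck *et al.*, 2023]. The main new step is to derive small clusters from single-object forgetting alone, under feedback and under an incorrect prior.

## Preliminaries

A *history* $h_t$ lists the first $t$ actions and observations. A *policy* maps histories to actions, possibly at random. The *belief* $b_t$ is the law of the state given $h_t$. Rewards lie in $[0,1]$ and are not part of the observation. The discount is $\gamma<1$, and $Q^*$ and $V^*$ are the optimal value functions. We write $\mathrm{TV}$ for total variation distance and $|z|$ for the $\ell_1$ norm of a vector.

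### Forgetting

A *class* is a tuple $\langle S,U,\Omega,K\rangle$ of finite sets of states, controls and observations, with a kernel $K(s',o\mid s,u)$. It describes one object in isolation.

Let $M_{uo}(s,s')=K(s',o\mid s,u)$. For a word $w=u_1o_1\cdots u_\ell o_\ell$, let $M_w=M_{u_1o_1}\cdots M_{u_\ell o_\ell}$. A prior $p$ has posterior $p^w=pM_w/|pM_w|$. We identify a *policy tree* $\pi$ of depth $\ell$ with the set of words that follow it. With $\nu$ uniform on $S$, define

$$
\kappa(\ell)=\max_{\pi,\,s}\ \sum_{w\in\pi}|\delta_sM_w|\;\mathrm{TV}(\delta_s^w,\nu^w).
$$

The class *forgets* if $\kappa(\ell)\to0$. Its *forgetting time* is the least $\ell\ge1$ with $\kappa(\ell)\le 1/(64|S|^4)$. Forgetting may come from random motion, from informative sensing, or from a combination of the two.

## Interacting OO-POMDP

There are $n$ objects, placed on a graph $G$ of maximum degree at most $\Delta$, where $\Delta\ge1$. Object $i$ has a class with kernel $K_i$. Each object has at most $q$ states and $q$ observations, where $q\ge2$. The initial belief $b_0$ is a product.

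Let $\mathrm{nb}(i)$ consist of $i$ and its neighbors. After history $h$ and action $a\in A$, the next state and observation have probability

$$
\prod_{i=1}^n P_i(s_i',o_i\mid s_{\mathrm{nb}(i)},h,a).
$$

Object $i$ receives a control $u_i(h,a)$. The model has *strength* at most $\lambda$ if, for all arguments,

$$
\mathrm{TV}\Big(P_i(\cdot\mid s_{\mathrm{nb}(i)},h,a),\ K_i(\cdot\mid s_i,u_i(h,a))\Big)\le\lambda. \tag{1}
$$

Interactions may thus affect both motion and sensing. The dependence on $h$ accommodates anything the agent knows, such as its pose or a clock. The reward $R(s,h,a)$ is arbitrary and need not be additive. We count an arithmetic operation, a random draw, or an evaluation of $P_i$ or $R$ as one operation.

## Dynamic Factoring

Suppose every class in the model forgets, with forgetting time at most $\tau$. For a target error $\varepsilon\in(0,1)$, put

$$
\Lambda=q^{8(\Delta+1)^2},\qquad L=1+2q^2\tau\lceil161\log_2\Lambda\rceil,
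$$

$$
T=L\lceil\log_2(8n/\varepsilon)\rceil,\qquad m=\lceil(2\Lambda nT/\varepsilon)^2\rceil .
$$

A *site* $(i,t)$ is an object at a time. The *block* $(i,k)$ consists of the sites $(i,t)$ with $kL\le t<(k+1)L$. Blocks $(i,k)$ and $(i',k')$ are adjacent if $i'\in\mathrm{nb}(i)$ and $|k-k'|\le1$, and distances between blocks refer to this adjacency. For a set $W$ of blocks, $W^{+r}$ is the set of sites in blocks within distance $r$ of $W$.

Given $h_t$, the tracker builds one hidden trajectory.

1. If $t\ge T$, start at time $t-T$ with the uniform prior $\beta$. Otherwise start at time $0$ with $\beta=b_0$. Renumber time so that the start is $0$, and draw the initial states from $\beta$.
2. Process the later sites in order of time, and by object within each time. At site $v$, make up to $m$ independent *trials*. A trial copies the current trajectory, applies $m^2$ moves to the copy, and then simulates the state and observation at $v$. Keep the first trial that reproduces the real observation. If none does, stop and return an arbitrary state.
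3. Return the states at the final time.

A *move* draws $r\ge0$ with probability proportional to $(2\Lambda)^{-r}$. Starting from the block of $v$, it takes $2r$ steps, each to a uniformly random block within distance $3$. Let $W$ be the set of visited blocks. The move resamples the existing states in $W^{+2}$ from their exact conditional law, given all other states and the observations processed so far.

## Theoretical Analysis

In this section, we state the two halves of the dichotomy. The first gives guarantees for classes that forget. The second shows that these guarantees fail for all other classes.

### Classes That Forget

**Theorem 1.** *Let every class in the model forget, with forgetting time at most $\tau$, and let the strength be at most $\lambda_0=\Lambda^{-129}/L$. Then the following hold for every $n$, every policy and every $t$, with expectations over the history.*

- ***(a) Locality.** If the sets of objects $I,I'$ are at distance at least $r\ge1$ in $G$, the marginals of the belief satisfy*
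$$
\mathbb E\,\mathrm{TV}\big(b_t^{I\cup I'},\,b_t^I\otimes b_t^{I'}\big)\le4|I|2^{-r}.
$$
*If $t\ge rL$ and $\tilde b_t$ is the belief obtained by restarting from the uniform prior at time $t-rL$, then $\mathbb E\,\mathrm{TV}(b_t,\tilde b_t)\le4n2^{-r}$.*

- ***(b) Tracking.** The law $\hat b_t$ of the tracker's output satisfies $\mathbb E\,\mathrm{TV}(b_t,\hat b_t)\le\varepsilon$. Its expected number of operations is*
$$
q^{O(\Delta^2)}\,\tau^8\,n^7\varepsilon^{-6}\log^7(2n/\varepsilon).
$$

- ***(c) Planning.** For fixed $q,\Delta,\tau,|A|$ and $\gamma$, one can compute estimates with*
$$
\mathbb E\max_a\big|\widehat Q(h_t,a)-Q^*(h_t,a)\big|\le\varepsilon
$$
*in expected time polynomial in $n$ and $1/\varepsilon$, uniformly in $t$. Acting greedily on fresh estimates loses at most $2\varepsilon/(1-\gamma)$ in expected value from every cycle onward.*

The proof is given in Appendix A. It compares two posterior trajectories. Forgetting makes the two paths of each object meet often, and the paths can be exchanged between meetings. An interaction ties such stretches of different objects together. Interactions are rare in the true trajectory, and we show that they remain rare in a posterior sample even when the prior is wrong. The tied groups are therefore small, and they are the groups that a move resamples.

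The threshold $\lambda_0$ involves neither $n$ nor $t$. For fixed $\Delta$, it is inverse polynomial in $q$ and proportional to $1/\tau$. We have not optimized the constants or exponents, which are far from practical.

### Classes That Do Not Forget

**Theorem 2.** *Fix a class with rational probabilities that does not forget, and a rational $\lambda\in(0,1)$. Consider models made only of objects of this class, with degree at most $3$, strength at most $\lambda$, two actions, two additional observation symbols, and polynomial-time computable kernels and rewards. There are families of such models for which the following hold at a time $t=O(n^2/\lambda)$.*

- ***(a)** For two objects at distance $n-1$, the joint belief has expected distance at least $\frac12-o(1)$ from the product of its marginals.*
- ***(b)** If one-way functions exist, no polynomial-time algorithm samples the belief of one designated object to expected total variation error $\frac13$.*
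- ***(c)** If one-way functions exist, no polynomial-time algorithm selects an action $a$ with $\mathbb E[V^*(h_t)-Q^*(h_t,a)]\le\frac13$.*

*The earlier actions may be chosen by any polynomial-time policy.*

The proof is given in Appendix B. Together, the theorems classify all finite classes with rational probabilities. Correlations decay under all sufficiently weak bounded-degree interactions if and only if the class forgets. If one-way functions exist, the same condition characterizes polynomial-time tracking and polynomial-time online planning.

## Application to Multi-Object Domains

In this section, we apply the dichotomy to the kinds of objects used to evaluate OO-POMCP. By Lemma 7 in Appendix C, a class that does not forget has two priors whose observation laws agree, and whose posteriors stay disjoint, under some control rule.

### Rock Sample and Multi-Object Search

A rock that is never checked keeps its prior [Smith and Simmons, 2004]. So does a static object with two possible locations that can be kept out of view. These classes do not forget. By Theorem 2, their tractable tracking can be destroyed by arbitrarily weak interactions.

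A sensing rule changes the answer. Suppose each rock is checked, with accuracy above $\frac12$, at least once in every $\tau_0$ steps. To express this as a class, give the rock an observed counter that forces a check when the deadline arrives. Disjoint posteriors must then assign different qualities to the rock, and the next check gives them different observation laws. The class forgets, so Theorem 1 applies even though the quality of a rock does not mix.

### Car Driving Among Pedestrians

Suppose each pedestrian is observed at every step through a sensor matrix with linearly independent rows. Disjoint posteriors then force different observation laws, so the class forgets for every motion model. For an $\alpha$-observable sensor, the stability theorem of [Golowich *et al.*, 2022] gives $\tau=O(\alpha^{-4}\log q)$. Theorem 1 therefore covers any number of pedestrians who react weakly to a bounded set of neighbors, such as those in adjacent lanes.

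## Conclusion

In this paper, we showed that the tractability of many weakly interacting objects is decided by one object in isolation. If it forgets, a dynamic factorization tracks the full joint belief in polynomial time and supports near-optimal planning. If it does not, no positive interaction strength is safe.

Our guarantees are averages over histories, our interaction graph is fixed, and our planning exponent grows with the effective horizon. Natural next steps are a near-linear tracker and interaction graphs that move with the hidden positions of the objects.

## Appendix

### A. Proof of Theorem 1

For one isolated object and a word $w$ of length $\ell$, give a path $x_0,\dots,x_\ell$ the weight $\prod_kM_{u_ko_k}(x_{k-1},x_k)$. Let $\Psi(w)$ be the sum of the products of weights over all ordered pairs of paths that differ at every time. Put

$$
\varphi(\ell)=\max_\pi\sum_{w\in\pi}\sqrt{\Psi(w)}.
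$$

We use forgetting only through Lemma 6 in Appendix C, which gives, for every class in the model,

$$
\varphi(L-1)\le q\Lambda^{-161}. \tag{2}
$$

#### A.1 Setting

Conditioning on its random seed, we assume the policy is deterministic. Fix a stage of the tracker. Only the initial sites and the sites already processed are present, and $y$ denotes their observations. The *parents* of $v=(i,t)$ are the sites $\mathrm{nb}(i)\times\{t-1\}$. The kernel $P_v$ and the control at $v$ are determined by observations at earlier times.

Let $K_i^-=\max(K_i-\lambda_0,0)$ entrywise. By (1), $P_v\ge K_i^-$. We call $v$ *marked* if its transition uses the remainder $P_v-K_i^-$. Initial sites are unmarked. Given all earlier sites, a site is marked with probability at most $q^2\lambda_0$.

A trajectory $x$ now records states and marks. Its joint probability $p_\beta(x,y)$ is the prior times one factor for each later site: $K_i^-$ if the site is unmarked, and $P_v-K_i^-$ if it is marked. An unmarked factor involves only the states of its own object.

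Fix a product prior $\beta$. Call a product prior $\beta^*$ *admissible* if $\beta_i^*\le q\beta_i$ for all $i$. This includes $\beta^*=\beta$, and it includes every point mass when $\beta$ is uniform.

Draw $(X^0,Y)$ from $p_{\beta^*}$. Given $Y$, independently draw $X^1$ and $X^2$ from $p_\beta(\cdot\mid Y)$. All bounds below hold for every admissible $\beta^*$.

#### A.2 Exchanging Two Trajectories

A block is *complete* if all its sites are present. It is *quiet* for a trajectory if no block within distance $1$ contains a mark. For a pair of trajectories, a block is *bad* if either of the following holds:

- it contains a mark in one of the trajectories;
- it is complete, it is quiet for both, and their states differ at all its sites.

A set $W$ of blocks is *isolated* if it contains every bad block within distance $3$ of it.

A site is *open* if it is marked in either trajectory or the two states differ there. The *scope* of a noninitial site $v=(i,t)$ is $\{v,(i,t-1)\}$ if $v$ is unmarked in both trajectories. Otherwise it is $v$ together with its parents. Join two open sites when they share a scope. For a set $F$ of sites, let $D(F)$ be the union of the components of open sites that meet $F$.

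Exchanging the two trajectories on $D(F)$ preserves open sites, scopes and bad blocks, so it is an involution. It exchanges the trajectories on all of $F$, because they agree at sites that are not open.

On each scope, the pair is either exchanged entirely or left unchanged. The product of all transition factors of the two trajectories is therefore preserved. So is the product of their prior factors, provided the two priors agree on every object whose initial site lies in $D(F)$.

**Lemma 1.** *If $W$ is isolated, then $D(W^{+1})\subseteq W^{+2}$.*

*Proof.* Let $E$ be the set of open sites connected to $W^{+1}$ by a run of consecutive open sites of one object.

Suppose such a run leaves $W^{+2}$. It then passes through a whole block at distance exactly $2$ from $W$, and that block is complete. Since $W$ is isolated, there are no marks at distances $1$ to $3$ from $W$, so the block is quiet for both trajectories. All its sites are open, so it is bad. This contradicts isolation, and hence $E\subseteq W^{+2}$.

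It remains to show that $E$ is closed under joins. A join through an unmarked scope extends a run. If the scope of a marked site meets $E$, the block of that site is bad and within distance $3$ of $W$. It thus belongs to $W$, and the entire scope lies in $W^{+1}$. ∎

**Lemma 2.** *For every finite $W$ there is an admissible prior $\beta^W$ with the following property. If $\psi(x,y)\ge0$ depends on $x$ only through $W^{+1}$, then for $j\in\{0,1\}$,*

$$
\mathbb E_{\beta^*}\big[\mathbf 1\{W\text{ is isolated for }(X^0,X^1)\}\,\psi(X^j,Y)\big]\le\Lambda^{|W|}\,\mathbb E_{\beta^W}\,\psi(X^{1-j},Y).
$$

*Proof.* At most $(\Delta+1)^2|W|$ objects meet $W^{+2}$. Let $\beta^W$ equal $\beta$ on these objects and $\beta^*$ elsewhere. Then $\beta^*\le\Lambda^{|W|}\beta^W$, so we may replace $\beta^*$ by $\beta^W$ at the cost of this factor.

The law of $(X^0,X^1,Y)$ is now $p_{\beta^W}(x,y)\,p_\beta(x',y)/p_\beta(y)$. By Lemma 1, exchange on $D(W^{+1})$ is a measure-preserving involution of the event that $W$ is isolated. It turns $\psi(X^j,Y)$ into $\psi(X^{1-j},Y)$. Dropping the indicator gives the claim. ∎

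#### A.3 Bad Blocks Are Rare

The *body* of a complete block $B$ is its last $L-1$ sites. Its *interior* is all its sites except the first and last. Let $w_B$ be the word of controls and observations on the body. Let $Z_B(x)$ be the total $K^-$-weight, along $w_B$, of the paths with the same first and last states as $x$ has in $B$.

A block is *irregular* for $x$ if it contains a mark, or if it is complete and quiet and

$$
Z_B(x)<\Lambda^{32}\sqrt{\Psi(w_B)}. \tag{3}
$$

A bad block that is irregular for neither trajectory is *unlucky*.

**Lemma 3.** *Fix a set $\mathcal U$ of $k$ blocks.*

*(i) They are all irregular for $X^0$ with probability at most $\Lambda^{-63k}$.*

*(ii) For either pair $(X^0,X^1)$ or $(X^1,X^2)$, they are all unlucky with probability at most $\Lambda^{-64k}$.*

*Proof.* (i) Any $k$ given blocks all contain marks with probability at most $(Lq^2\lambda_0)^k\le\Lambda^{-128k}$.

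Next consider the event that $k$ given complete blocks are all quiet and satisfy (3). The interior states of a quiet block occur only in the factors of its own body. Summing them out gives $Z_B$. Replace each $Z_B$ by the right side of (3), and fix the last states of the blocks in one of at most $q^k$ ways. Apart from a factor $\Lambda^{32k}$, what remains is the sum of

$$
(\text{all factors outside the bodies})\times\prod_B\sqrt{\Psi(w_B)} \tag{4}
$$

over all observations and the remaining states and marks, with no marks near these blocks.

For a word $w$ of length at most $L-1$, define $\Phi(w)=\max_\pi\sum_{w'\in\pi}\sqrt{\Psi(ww')}$, where $\pi$ supplies the missing length up to $L-1$. Then $\Phi=\sqrt\Psi$ at full length, $\Phi(\emptyset)=\varphi(L-1)$, and $\sum_o\Phi(wuo)\le\Phi(w)$ for every control $u$.

Sum (4) over the sites in reverse order. At a body site, the control is fixed by earlier observations, and the current observation occurs only in one term $\Phi(wuo)$. Its sum is at most $\Phi(w)$. At any other site, the variables occur only in that site's own factor, whose sum is at most $1$. By (2), the event has probability at most $(q\Lambda^{32}\cdot q\Lambda^{-161})^k\le\Lambda^{-128k}$.

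There are $2^k$ ways to assign the two kinds of irregularity to $\mathcal U$, and one kind covers at least $k/2$ blocks. The total is at most $2^k\Lambda^{-64k}\le\Lambda^{-63k}$.

(ii) Condition on $Y$, on all marks, and on all states outside the interiors of the blocks of $\mathcal U$. This determines whether the blocks are quiet and not irregular for both trajectories. If they are, the interior paths are independent across blocks and trajectories, with laws proportional to their $K^-$-weights. Since $K^-\le K$, the two paths in $B$ differ everywhere with probability at most $\Psi(w_B)/(Z_B(x)Z_B(x'))\le\Lambda^{-64}$. ∎

A *cluster* is a set of blocks connected by steps of length at most $3$. At most $d=(3\Delta+3)^3$ blocks lie within distance $3$ of a block, and $6d^2\le\Lambda$. A cluster of $r+1$ blocks containing $B$ is the range of a walk of $2r$ such steps from $B$. There are thus at most $d^{2r}\le\Lambda^r$ of them. Let $\mathrm{cl}(\mathcal U)$ be the smallest isolated set containing $\mathcal U$.

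**Lemma 4.** *For either pair $(X^0,X^1)$ or $(X^1,X^2)$, any $k\ge1$ given blocks are all bad with probability at most $\Lambda^{-5k}$.*

*Proof.* We first bound the probability that a set $\mathcal U$ of $k$ blocks is entirely irregular for $X^1$. Let $W=\mathrm{cl}(\mathcal U)$ for the pair $(X^0,X^1)$. It is a disjoint union of clusters, one rooted at each block of $\mathcal U$. So it has at most $(2d^2)^{l}$ possible values of size $l$.

Each block of $W$ is irregular for $X^0$, irregular for $X^1$, or unlucky. Fix $W$ and one of the $3^l$ labelings. Some label covers at least $l/3$ blocks. For the first or third label, Lemma 3 bounds the probability by $\Lambda^{-21l}$. For the second, irregularity depends only on $Y$ and the trajectory on $W^{+1}$, so Lemmas 2 and 3 give $\Lambda^{l}\Lambda^{-21l}$. The total is at most

$$
\sum_{l\ge k}(6d^2)^l\Lambda^{-20l}\le\Lambda^{-18k}.
$$

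The same bound holds for $X^2$. Finally, every bad block is irregular for a member of the pair or is unlucky. A second labeling argument gives $3^k\Lambda^{-6k}\le\Lambda^{-5k}$. ∎

For a block $B$, write $\mathcal C=\mathrm{cl}(\{B\})$. This is a cluster whose blocks other than $B$ are bad. Hence

$$
\Pr(\mathcal C=W)\le\Lambda^{-5(|W|-1)},\qquad \Pr(|\mathcal C|\ge r+1)\le\Lambda^{-4r}. \tag{5}
$$

For a site $v\in B$, Lemma 1 gives $D(\{v\})\subseteq\mathcal C^{+2}$. Reaching distance $r$ from $B$ requires $3(|\mathcal C|-1)+2\ge r$. Therefore

$$
\Pr\big(D(\{v\})\text{ reaches distance }r\text{ from }B\big)\le4\cdot2^{-r}. \tag{6}
$$

#### A.4 Locality

For the first claim in (a), use the whole history with $\beta=\beta^*=b_0$. Exchange $X^0$ and $X^1$ on $D(I\times\{t\})$. Given the history, the new first trajectory is still a posterior sample. Unless the exchanged set reaches $I'$, its final states are those of $X^1$ on $I$ and those of $X^0$ on $I'$. That combination has law $b_t^I\otimes b_t^{I'}$. Now apply (6) to each object of $I$.

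For the second claim, condition on the history and the true state $s$ at time $t-rL$. Start there, with $\beta$ uniform and $\beta^*=\delta_s$. Let $F$ be the set of final sites. Exchange $X^0$ and $X^1$ on $D(F)$ if this set contains no initial site, and otherwise do nothing. This preserves the joint law.

By (6), the exchange occurs with probability at least $1-4n2^{-r}$. The laws of $(X^0_F,Y)$ and $(X^1_F,Y)$ are thus within $4n2^{-r}$ of each other. Averaging over the conditioning preserves this bound. The resulting joint laws have the same history marginal, and their conditionals are $b_t$ and $\tilde b_t$. This proves (a).

#### A.5 Tracking

Fix a stage, let $v$ be the next site, and let $B$ be its block. Given $y$, let $\mu$ be the posterior on states under $\beta$.

Let $E_W$ be conditional expectation under $\mu$ given the states outside $W^{+2}$, and let $\omega(W)$ be the probability that a move selects $W$. One move has kernel $H=\sum_W\omega(W)E_W$. As an average of orthogonal projections on $L^2(\mu)$, it is self-adjoint with spectrum in $[0,1]$. Moreover,

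$$
\langle g,g-Hg\rangle=\sum_W\omega(W)\,\|g-E_Wg\|^2 .
$$

With $\mathcal C$ taken for the pair $(X^1,X^2)$, define

$$
J(y)=\sum_W\frac{\Pr(\mathcal C=W\mid y)}{\omega(W)} .
$$

A cluster of size $r+1$ containing $B$ has $\omega(W)\ge\frac12(2\Lambda d^2)^{-r}\ge\frac12\Lambda^{-2r}$. So (5) gives

$$
\mathbb EJ\le2\sum_{r\ge0}\Lambda^{r-5r+2r}\le4 .
$$

**Lemma 5.** *If $f$ takes values in $[0,1]$ and depends only on the parents of $v$, then $\mathrm{Var}_\mu(H^{m^2}f)\le J(y)/m^2$.*

*Proof.* Condition on $y$. Exchange $X^1$ and $X^2$ on $D(\text{parents of }v)$, and let $\tilde X$ be the new first trajectory. The exchange preserves the law of the pair and the set $\mathcal C$, and it interchanges the two values of $f$. For any function $g$ of the states,

$$
2\,\mathrm{Cov}_\mu(f,g)=\mathbb E\big[(f(X^1)-f(X^2))\,(g(X^1)-g(\tilde X))\big].
$$

On $\{\mathcal C=W\}$, Lemma 1 shows that $X^1$ and $\tilde X$ agree outside $W^{+2}$. They therefore have the same value of $E_Wg$. The triangle inequality and two applications of Cauchy–Schwarz give

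$$
|\mathrm{Cov}_\mu(f,g)|\le\sum_W\sqrt{\Pr(\mathcal C=W\mid y)}\;\|g-E_Wg\|\le\sqrt{J\,\langle g,g-Hg\rangle}.
$$

Let $\bar f=f-\mu(f)$ and $a_k=\langle\bar f,H^k\bar f\rangle$. Take $g=H^k\bar f$. Since $x^k(1-x)\le1/(k+1)$ on $[0,1]$,

$$
a_k^2\le J\,(a_{2k}-a_{2k+1})\le\frac{J\,a_k}{k+1}.
$$

Hence $a_k\le J/(k+1)$. The variance in question is $a_{2m^2}$. ∎

**Error at one site.** Let $f_o(x)$ be the probability that $v$ emits $o$ given its parents. Put $p_o=\mu(f_o)$ and $g_o=H^{m^2}f_o$. A trial started at $x$ reproduces $o$ with probability $g_o(x)$.

Suppose the current trajectory has law exactly $\mu$. Let $e(y,o)$ be the total variation distance between the result of step 2 and the next posterior, counting failure as a separate outcome. Observations with $p_o=0$ almost surely do not occur, and we put $e=0$ for them.

If we instead started from the law $\mu g_o/p_o$ and allowed unlimited trials, the result would be exactly the next posterior, because $\mu H=\mu$. From this start, the first $m$ trials all fail with probability $\mu(g_o(1-g_o)^m)/p_o\le1/(mp_o)$. The two starting laws are at distance $\mu(|g_o-p_o|)/(2p_o)$. By Lemma 5,

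$$
e(y,o)\le\frac{1+\sqrt{J(y)}}{m\,p_o}.
$$

Put $\psi(x,y)=\sum_of_o(x)\,e(y,o)$, which lies in $[0,1]$. Under every admissible prior,

$$
\mathbb E\,\psi(X^1,Y)=\mathbb E\sum_op_o\,e(Y,o)\le 3q/m .
$$

The real observation is emitted by $X^0$, so the expected error is $\mathbb E\,\psi(X^0,Y)$. Split this expectation according to the value $W$ of $\mathcal C$ for the pair $(X^0,X^1)$. A term with $|W|=r+1$ is at most $\Lambda^{-5r}$ by (5). It is also at most $3q\Lambda^{r+1}/m$ by Lemma 2. Taking the geometric mean of these bounds gives

$$
\mathbb E\,\psi(X^0,Y)\le\sum_{r\ge0}\Lambda^r\Lambda^{-2r}\sqrt{3q\Lambda/m}\le\Lambda/\sqrt m .
$$

**Total error.** Given the history, each update is a Markov kernel, with failure absorbing. Such kernels do not increase total variation, so the errors add. Over at most $nT$ sites, their expected sum is at most $nT\Lambda/\sqrt m\le\varepsilon/2$. By (a), the uniform restart adds at most $\varepsilon/2$.

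**Running time.** A move with parameter $r$ involves at most $k=(2r+1)(\Delta+1)^2$ objects and at most $(6r+5)L$ consecutive times. With the other states fixed, its conditional law is a Markov chain in time on at most $q^k$ states. Each transition weight is a product of at most $k(\Delta+1)$ kernel entries.

Forward–backward sampling therefore costs $O(L\Lambda^{r+1})$, which is $O(L\Lambda)$ in expectation over $r$. There are at most $nTm^3$ moves, and they dominate the cost. This proves (b).

#### A.6 Planning

We use the multilevel estimator of [Beck *et al.*, 2023], and include its short analysis. A *call* at $(h,a)$ draws a state from the belief at $h$ and returns a reward and a next observation $o$. Suppose first that calls are exact.

Put $V_{\max}=1/(1-\gamma)$, $\rho=(1+\gamma)/2$ and $N=\lceil196|A|V_{\max}^2\rceil$. Set $\widehat Q_0=0$ and $\widehat V_k=\max_a\widehat Q_k$, and define

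$$
\widehat Q_k(h,a)=\operatorname{avg}_{N^k}[R]+\gamma\sum_{l=1}^{k-1}\operatorname{avg}_{N^{k-l}}\big[\widehat V_l(hao)-\widehat V_{l-1}(hao)\big].
$$

Here $\operatorname{avg}_j$ averages $j$ independent evaluations, each using its own call.

Let $e_k$ be the supremum over $h$ of the $L^2$ norm of $\max_a|\widehat Q_k-Q^*|$. The expectations telescope, so the bias is at most $\gamma e_{k-1}$. Bounding the standard deviations gives

$$
e_k\le\gamma e_{k-1}+\sqrt{|A|}\Big(N^{-k/2}+\sum_{l=1}^{k-1}N^{-(k-l)/2}(e_l+e_{l-1})\Big).
$$

Let $x=1/(\rho\sqrt N)\le\frac12$. If $e_l\le V_{\max}\rho^l$ for all $l<k$, the right side is at most

$$
V_{\max}\rho^k\big(\gamma/\rho+7x\sqrt{|A|}\big)\le V_{\max}\rho^k .
$$

Thus $k=\lceil2V_{\max}\ln(2V_{\max}/\varepsilon)\rceil$ gives $e_k\le\varepsilon/2$. The number of calls satisfies

$$
c_k\le|A|\Big(N^k+\sum_{l=1}^{k-1}N^{k-l}(1+c_l+c_{l-1})\Big),
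$$

so $c_k\le C:=(7|A|N)^k$ by induction. For fixed $|A|$ and $\gamma$, this is polynomial in $1/\varepsilon$.

Now answer each call with a fresh run of the tracker at accuracy $\varepsilon/(2V_{\max}C)$, and clip the final estimates to $[0,V_{\max}]$. In the exact computation, the history at any given call arises from the original policy followed by a fixed sequence of actions. Part (b) therefore applies to it.

Coupling the calls one by one, the two computations differ with probability at most $\varepsilon/(2V_{\max})$. This gives the claimed estimation error. A greedy action then has expected loss $\mathbb E[V^*-Q^*]\le2\varepsilon$ at every cycle. Summing the discounted losses proves (c). ∎

### B. Proof of Theorem 2

Lemma 7 supplies rational priors $p^0,p^1$ and a polynomial-time control rule. Under this rule the two priors give the same observation law, and their posteriors always have disjoint supports.

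An object *stores* a bit $z$ when its state was last drawn from $p^z$ and it has followed the rule since. The bit can be decoded from the current state and the history, by checking which posterior support contains the state. The observations alone reveal nothing about it.

**Simulating a circuit.** Take a Boolean circuit with uniformly random inputs. After inserting copy gates, each gate has at most three neighbors. Use one object per gate, including the input gates, and start every object in $p^0$. In topological order, give the $n$ gates consecutive windows of $\lceil2n/\lambda\rceil$ steps. Let $t$ be the end of the last window.

At each step of its own window, an object *fires* with probability $\lambda$. At all other steps it follows its class under the control rule. A firing object does the following.

1. It decodes the bits of its input objects and evaluates its gate to obtain $z$. An input gate uses a fresh fair bit.
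2. It redraws its state from $p^z$ and restarts the control rule.
3. It emits the new symbol $*_z$ if it is an output gate, and $*_0$ otherwise.

The actions do not affect these dynamics. The strength is at most $\lambda$, and the kernels are computable in polynomial time. Every gate fires at least once, except with probability at most $ne^{-2n}$.

Condition on the firing times and the fresh bits. By induction on time, the object states are independent given the history, each with the posterior corresponding to its stored bit. Decoding is therefore always correct, and the law of each ordinary observation does not depend on the stored bit.

When all gates fire, the history thus depends on the circuit's input only through its output. Given that output, the history can be simulated in polynomial time, up to negligible error: draw the firing times, insert the output symbols, and generate ordinary observations from $p^0$.

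**Part (a).** Use a path consisting of one input gate and $n-1$ copy gates, with no output gate. Whether all gates fired is visible in the history. If they did, the two end objects store the same uniform bit. Their decoded bits agree with probability $1$ under the joint belief, and with probability $\frac12$ under the product of its marginals.

**Parts (b) and (c).** If one-way functions exist, there is a polynomial-time map $\mathrm{Gen}:\{0,1\}^k\to\{0,1\}^{2k}$ whose output on a uniform input cannot be distinguished from uniform in polynomial time [Håstad *et al.*, 1999].

Use the circuit with inputs $z\in\{0,1\}$, $x\in\{0,1\}^k$ and $x'\in\{0,1\}^{2k}$ that outputs $\mathrm{Gen}(x)$ if $z=0$ and $x'$ if $z=1$. By the simulation above, no polynomial-time algorithm guesses $z$ from $h_t$ with probability more than $\frac12+o(1)$.

On the other hand, $x'$ lies in the range of $\mathrm{Gen}$ with probability at most $2^{-k}$. So $h_t$ determines $z$ with probability $1-o(1)$. A sample from the true belief of the object storing $z$ then decodes to $z$ with probability $1-o(1)$. A tracker with error at most $\frac13$ would guess $z$ with probability at least $\frac23-o(1)$. This proves (b).

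For (c), give reward $1$ at time $t$ if the action equals the decoded bit of that object, and give no other reward. Then $\mathbb EV^*(h_t)=1-o(1)$. An action with expected loss at most $\frac13$ would again guess $z$ with probability at least $\frac23-o(1)$. ∎

### C. Supplemental Proofs

Both lemmas concern one isolated object. Write $\sigma=|S|$.

**Lemma 6.** *A class with forgetting time $\tau$ satisfies $\varphi(\ell)\le\sigma\,2^{-\lfloor\ell/(2\sigma^2\tau)\rfloor}$.*

*Proof.* Let $Z(w)$ be the total weight of all paths. Since $\Psi\le Z^2$ and $\sum_{w\in\pi}Z(w)=\sigma$, we have $\varphi\le\sigma$. Also $\Psi(ww')\le\Psi(w)\Psi(w')$, so $\varphi$ is submultiplicative. It suffices to prove $\varphi(k\tau)\le\frac12$ for $k=2\sigma^2$.

Run a tree of depth $k\tau$ from the uniform prior. A word $w$ has probability $Z(w)/\sigma$. Given $w$, two independent posterior paths never meet with probability $\Psi(w)/Z(w)^2$.

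Split $w$ into pieces $w_0,\dots,w_{k-1}$ of length $\tau$, and let $\xi_j$ be the state at time $j\tau$. Let $\Gamma_j$ be the law of $(\xi_j,\xi_{j+1})$ given $w_0,\dots,w_j$, with marginals $\alpha_j$ and $\alpha_j'$.

Given the past and $\xi_j=s$, the piece $w_j$ is generated from $s$ by a policy tree, and the posterior of $\xi_{j+1}$ is $\delta_s^{w_j}$. Hence $\mathbb E\,\mathrm{TV}(\Gamma_j,\alpha_j\otimes\nu^{w_j})\le\kappa(\tau)$. Taking second marginals and using the triangle inequality gives

$$
\mathbb E\,\mathrm{TV}\big(\Gamma_j(\cdot\mid\xi_{j+1}),\alpha_j\big)=\mathbb E\,\mathrm{TV}(\Gamma_j,\alpha_j\otimes\alpha_j')\le2\kappa(\tau).
$$

Given $w$ and $\xi_{j+1},\dots,\xi_k$, the state $\xi_j$ has law $\Gamma_j(\cdot\mid\xi_{j+1})$. Sampling backward, we can therefore couple $\xi_0,\dots,\xi_{k-1}$ with conditionally independent draws from $\alpha_0,\dots,\alpha_{k-1}$. The coupling fails with probability at most $2k\kappa(\tau)$.

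Two independent draws from one distribution on $S$ agree with probability at least $1/\sigma$. So two posterior paths never meet with probability at most

$$
(1-1/\sigma)^k+4k\kappa(\tau)\le\frac1{8\sigma^2}+\frac1{8\sigma^2}=\frac1{4\sigma^2}.
$$

By Jensen's inequality, $\sum_w\sqrt{\Psi(w)}=\sigma\,\mathbb E\sqrt{\Psi/Z^2}\le\frac12$. ∎

The last lemma is a controlled counterpart of the link between filter stability and detectability in [van Handel, 2009]. A tree *hides* a pair of priors $(p^0,p^1)$ if $p^0M_w$ and $p^1M_w$ have equal mass and disjoint supports for every prefix $w$ of its words, including the empty one.

**Lemma 7.** *If a class does not forget, some pair of priors is hidden by trees of every depth. If the class has rational probabilities, the pair can be chosen rational, and a polynomial-time control rule hides it forever.*

*Proof.* Suppose no pair is hidden to every depth. We show that the class forgets.

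For $z\in\mathbb R^S$ with positive and negative parts $z_\pm$, put $g(z)=\sqrt{|z_+|\,|z_-|}$. Since $(zM_{uo})_\pm\le z_\pm M_{uo}$, Cauchy–Schwarz gives

$$
\sum_og(zM_{uo})\le g(z).
$$

When $g(z)>0$, equality forces the normalized parts of $z$ to have the same observation law and disjoint posteriors.

Let $g_k(z)=\max_\pi\sum_{w\in\pi}g(zM_w)$, over trees of depth $k$. These functions are continuous and positively homogeneous in $z$, and nonincreasing in $k$. If $g_k(z)=g(z)>0$, a maximizing tree hides the normalized parts of $z$. So every $z$ with $g(z)>0$ has $g_k(z)<g(z)$ for some $k$.

Fix $\eta>0$. By compactness of $\{|z|=1,\ g(z)\ge\eta\}$, there are $k$ and $\theta>0$ such that

$$
g(z)\le\eta|z|+\frac{g(z)-g_k(z)}{\theta}\qquad\text{for all }z.
$$

Along any tree of depth $jk$, let $a_l$ be the sum of $g(zM_w)$ over prefixes of length $l$. This sequence is nonincreasing, and $a_l\le\eta|z|+(a_l-a_{l+k})/\theta$. Summing over $l=0,k,\dots,(j-1)k$ gives $a_{jk}\le|z|(\eta+1/(j\theta))$. Hence $g_\ell(z)\to0$ for every $z$.

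Let $\mathbf 1$ be the all-ones row vector. For a word with $Z(w)>0$, put $r=|\delta_sM_w|/Z(w)\in[0,1]$. Both parts of $(\delta_s-r\mathbf 1)M_w$ have mass $|\delta_sM_w|\,\mathrm{TV}(\delta_s^w,\nu^w)$. Rounding $r$ to a multiple of $1/j$ changes each mass by at most $Z(w)/j$. Therefore

$$
\kappa(\ell)\le\frac\sigma j+\max_s\sum_{i=0}^jg_\ell\Big(\delta_s-\frac ij\mathbf 1\Big).
$$

Letting $\ell\to\infty$ and then $j\to\infty$ shows that the class forgets. This proves the first claim.

For the second claim, fix the supports of the two priors. Whether a tree keeps the posterior supports disjoint depends only on these supports. For each such tree, equality of masses says that $p^0-p^1$ lies in a rational linear subspace. Being hidden to depth $k$ thus means that $p^0-p^1$ lies in a finite union of subspaces.

These unions are algebraic sets that decrease with $k$, so they stabilize by Hilbert's basis theorem. There are finitely many pairs of supports. Hence there is a constant $k_0$ such that every pair hidden to depth $k_0$ is hidden to every depth.

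For fixed supports and a fixed tree of depth $k_0$, the hidden pairs are the solutions of rational linear equations and strict inequalities. A rational hidden pair therefore exists.

The control rule searches the constantly many trees of depth $k_0+1$ for one that hides the current pair of posteriors, and plays its first control. The next pair is hidden to depth $k_0$, and hence to every depth. After $\ell$ steps the posteriors have bit length $O(\ell)$, so the rule runs in polynomial time. ∎

## References

[Beck *et al.*, 2023] Christian Beck, Arnulf Jentzen, Konrad Kleinberg, and Thomas Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *arXiv:2303.03390*, 2023.

[Boyen and Koller, 1998] Xavier Boyen and Daphne Koller. Tractable inference for complex stochastic processes. In *UAI*, 1998.

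[Galanis and Štefankovič, 2026] Andreas Galanis and Daniel Štefankovič. Low-temperature sampling via equilibrium disagreements. *arXiv:2611.08416*, 2026.

[Gilks and Berzuini, 2001] Walter Gilks and Carlo Berzuini. Following a moving target: Monte Carlo inference for dynamic Bayesian models. *Journal of the Royal Statistical Society B*, 63(1), 2001.

[Golowich *et al.*, 2022] Noah Golowich, Ankur Moitra, and Dhruv Rohatgi. Planning in observable POMDPs in quasipolynomial time. *arXiv:2201.04735*, 2022.

[Håstad *et al.*, 1999] Johan Håstad, Russell Impagliazzo, Leonid Levin, and Michael Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4), 1999.

[Huang *et al.*, 2025] Brice Huang, Sidhanth Mohanty, Amit Rajaraman, and David Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. In *STOC*, 2025.

[Kipnis and Varadhan, 1986] Claude Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 104, 1986.

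[Lee *et al.*, 2026] Jiho Lee, Nisar Ahmed, Kyle Hollins Wray, and Zachary Sunberg. Scalable Rao-Blackwellized online planning for high-dimensional POMDPs. *arXiv:2609.01351*, 2026.

[Marthi *et al.*, 2002] Bhaskara Marthi, Hanna Pasula, Stuart Russell, and Yuval Peres. Decayed MCMC filtering. In *UAI*, 2002.

[McAllester and Singh, 1999] David McAllester and Satinder Singh. Approximate planning for factored POMDPs using belief state simplification. In *UAI*, 1999.

[Ning, 2026] Ning Ning. Twisted block particle filters: A local particle-system change of measure for high-dimensional state-space models. *arXiv:2611.28848*, 2026.

[Nishimori, 2001] Hidetoshi Nishimori. *Statistical Physics of Spin Glasses and Information Processing*. Oxford University Press, 2001.

[Rebeschini and van Handel, 2014] Patrick Rebeschini and Ramon van Handel. Comparison theorems for Gibbs measures. *Journal of Statistical Physics*, 157, 2014.

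[Rebeschini and van Handel, 2015] Patrick Rebeschini and Ramon van Handel. Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25(5):2809–2866, 2015.

[Rimella and Whiteley, 2022] Lorenzo Rimella and Nick Whiteley. Exploiting locality in high-dimensional factorial hidden Markov models. *Journal of Machine Learning Research*, 23, 2022.

[Silver and Veness, 2010] David Silver and Joel Veness. Monte-Carlo planning in large POMDPs. In *Advances in Neural Information Processing Systems*, 2010.

[Smith and Simmons, 2004] Trey Smith and Reid Simmons. Heuristic search value iteration for POMDPs. In *UAI*, 2004.

[van den Berg, 1993] Jacob van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics*, 152, 1993.

[van Handel, 2009] Ramon van Handel. Observability and nonlinear filtering. *Probability Theory and Related Fields*, 145, 2009.

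[Wandzel *et al.*, 2019] Arthur Wandzel, Yoonseon Oh, Michael Fishman, Nishanth Kumar, Lawson Wong, and Stefanie Tellex. Multi-object search using object-oriented POMDPs. In *ICRA*, 2019.

[Wandzel *et al.*, n.d.] Arthur Wandzel, Seungchan Kim, Stefanie Tellex, and Yoonseon Oh. OO-POMCP: Robust multi-object planning for object-oriented POMDPs. Manuscript.
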